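# The Price of Truthful Exploration: Confidence Widths, Eluder Dimension, and Multi-Parameter Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit mechanism learns while it allocates, and it must keep its bidders truthful. When each bidder has one private number, randomized mechanisms match the regret of multi-armed bandit algorithms up to logarithmic factors. For bidders with several private numbers, the cost of truthfulness has been open since the work of Babaioff, Kleinberg and Slivkins (2013). We show that this cost can be large when rewards have structure, and we compute it.

In Gaussian bandits and semi-bandits with additive private values, the optimal coefficient of $\log T$, averaged over the scale of the gaps, is the *offset width*. This is the largest amount by which confidence widths can exceed gaps along a sequence of actions. The lower bound holds for every reward class, and an exactly truthful mechanism attains it for every finite class and every linear class. The offset width can exceed the Graves–Lai value by an unbounded factor, already for three arms in two dimensions.

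At finite horizons, we prove a lower bound in terms of eluder dimension. It yields a problem with regret $\widetilde O(T^{1/3})$ without incentives and $\widetilde\Omega(T^{2/3})$ with them. This separation also holds in pay-per-click auctions and under approximate truthfulness.

## 1 Introduction

An ordinary bandit algorithm may gather information wherever it is cheapest. When rewards have structure, one well-chosen action can rule out many others. The optimal regret is then the cost of the cheapest experiments that certify the best action (Graves and Lai, 1997). This can be far less than optimistic algorithms pay (Lattimore and Szepesvári, 2017).

In advertising and procurement, part of the value of each action is reported by an interested party. A supplier, for example, reports the cost of each of its products while the buyer learns their quality. The learning rule must then admit payments that make honest reports optimal.

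**The open question.** Babaioff et al. (2015) showed that this requirement is essentially free in multi-armed bandits when each bidder has one private number. Babaioff et al. (2013) introduced the multi-parameter problem. For truthfulness in expectation over the noise, they gave a rule that improves on random allocation, but left the attainable regret undetermined. To our knowledge, no lower bound beyond those for ordinary algorithms is known under this requirement alone.

**Widths as a lower bound.** Sums of confidence widths are the standard *upper* bound on the regret of optimism (Russo and Van Roy, 2013). For truthful mechanisms, we show that they give a *lower* bound. A truthful allocation is the gradient of the bidder's utility, so its integral between two bids is the same along every path. Along one path this integral measures regret. Along another it measures the information that the mechanism must collect.

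**Results.**

- For every reward class, the scale-averaged regret of a consistent truthful mechanism is at least the offset width (Theorem 1).
- For finite and linear classes, with any family of feasible allocations, an exactly truthful mechanism attains this bound, including its constant (Theorem 2).
- Long eluder sequences force large regret at finite horizons (Theorem 3).
- Truthfulness can raise the minimax exponent from $1/3$ to $2/3$ (Theorem 4).

## 2 Problem Setup and the Classical Benchmark

There are $m$ items and a family $\mathcal A$ of $K\ge2$ subsets of items, called actions. Every item lies in some action, and the empty set may be an action. Singleton actions give a bandit problem. For $u\in\mathbb R^m$, write $u(a)=\sum_{e\in a}u_e$.

The unknown reward vector $f$ belongs to a known class $\mathcal F\subseteq\mathbb R^m$. Playing $a$ reveals $f_e$ plus independent standard Gaussian noise for each $e\in a$. The KL divergence of one play is
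$$D_a(f,g)=\tfrac12\sum_{e\in a}(f_e-g_e)^2 .$$
We call $\mathcal F$ *linear* if it is a linear subspace.

**Mechanisms.** Agent $i$ has a private vector $v_i\in\mathbb R^m$, whose negative entries are costs. Each agent submits one bid $b_i\in\mathbb R^m$. The mechanism plays $A_1,\dots,A_T$ and then charges payments $p_i$, computed from the bids, the observations and its own randomness. Agent $i$ has utility $\sum_t v_i(A_t)-p_i$.

A mechanism is *$\delta$-truthful* if, for every $f\in\mathcal F$ and all bids of the others, no agent gains more than $\delta$ in expectation by misreporting. It is *truthful* if $\delta=0$. This is the stochastic truthfulness of Babaioff et al. (2013).

**Regret.** The welfare vector is $x=f+\sum_i v_i$, and the gaps are $\Delta_a(x)=\max_c x(c)-x(a)$. Let $\bar N_a(f,x)$ be the expected number of plays of $a$ under truthful bids, and set
$$R_T(f,x)=\langle \bar N(f,x),\Delta(x)\rangle .$$
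Our lower bounds need only one agent, and our allocation rule uses only the sum of the bids, so this notation suffices. A family of mechanisms, one for each $T$, is *consistent* if $R_T(f,x)=o(T^\alpha)$ for all $f$, $x$ and $\alpha>0$.

The benchmark without incentives comes from the usual two-point inequality, recalled in Appendix B.

**Lemma 1.** *Fix the bids, an action $a^\circ$, and $f,g\in\mathcal F$. Suppose that every action other than $a^\circ$ has gap at least $\gamma>0$ under $f$, and that $a^\circ$ has gap at least $\gamma$ under $g$. Let $R_f,R_g$ be the two regrets and $\bar N$ the expected counts under $f$. Then*
$$\langle \bar N,D(f,g)\rangle\ge\log\frac{\gamma T}{4(R_f+R_g)} .$$

Suppose $x$ has a unique optimal action $a^\star$. Call $g\in\mathcal F$ *confusing* if $D_{a^\star}(f,g)=0$ and $g(a)-f(a)>\Delta_a(x)$ for some $a$. The Graves–Lai value is
$$G_f(x)=\inf\big\{\langle n,\Delta(x)\rangle:\ n\ge0,\ \langle n,D(f,g)\rangle\ge1\text{ for all confusing }g\big\}.$$
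Under regularity conditions it is the optimal coefficient of $\log T$ for ordinary algorithms. Remark 1 in Appendix F verifies attainability for the classes used here.

## 3 Truthful Exploration

### 3.1 The Offset Width

Fix $f$ and an action $a^\circ$. For $n\in\mathbb R_{\ge0}^{\mathcal A}$, define a confidence set and its upper width by
$$\mathcal F_{f,a^\circ}(n)=\{g\in\mathcal F: D_{a^\circ}(f,g)=0,\ \langle n,D(f,g)\rangle\le1\},$$
$$w_{f,a^\circ}(a;n)=\sup_{g\in\mathcal F_{f,a^\circ}(n)}\big(g(a)-f(a)\big).$$
Here $n$ counts plays in units of $\log T$. Widths are nonnegative and nonincreasing in $n$.

A *plan* $P$ is a finite sequence of pairs $(a_i,t_i)$ with $t_i>0$. Let $n^i=\sum_{j\le i}t_j\mathbf e_{a_j}$, and let $n(P)$ be the final count vector. The cumulative width of the plan is
$$W_{f,a^\circ}(P)=\sum_i t_i\,w_{f,a^\circ}(a_i;n^i).$$

**Definition 1.** If $x$ has a unique optimal action $a^\star$, its *offset width* is
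$$\Psi_f(x)=\sup_P\big\{W_{f,a^\star}(P)-\langle n(P),\Delta(x)\rangle\big\}.$$

Cauchy–Schwarz gives $w(a;n)\le\sqrt{2m/n_a}$, and $w(a^\circ;n)=0$. Comparing sums with integrals,
$$W_{f,a^\circ}(P)\le\sum_{a\ne a^\circ}2\sqrt{2m\,n_a(P)},\qquad 0\le\Psi_f(x)\le\sum_{a\ne a^\star}\frac{2m}{\Delta_a(x)}. \tag{1}$$
The function $s\mapsto\Psi_f(sx)$ is therefore finite, convex and nonincreasing on $(0,\infty)$.

### 3.2 Scale-Averaged Regret

Exploration that ignores the bids creates no incentive problem. A mechanism can therefore tune its exploration to one bid and pay for this at others. We account for that tradeoff by averaging along the ray $\{sx:s\ge1\}$:
$$\underline{\mathcal R}(f,x)=\sup_{S>1}\ \liminf_{T\to\infty}\frac1{\log T}\int_1^S R_T(f,sx)\,\frac{ds}{s}.$$
Define $\overline{\mathcal R}$ in the same way with $\limsup$.

In the usual case the coefficient of $\log T$ is inversely proportional to the gaps. Averaging then leaves it unchanged, because $\int_1^\infty s^{-2}ds=1$.

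### 3.3 The Mechanism

The mechanism has three parts, specified fully in Appendix D.

1. It forms a rough estimate of $f$ from $o(\log T)$ plays that ignore the bids.
2. It plays the *whole plan* that maximizes estimated welfare plus cumulative width. It then tests the estimate and commits to an action.
3. With probability $O(1/T)$, it runs an audit instead. The audit cancels, exactly in expectation, the incentive error caused by the test.

Maximizing over plans serves two purposes. The score of each plan is affine in the bids, which gives truthfulness. Also, a maximizing plan cannot be profitably extended, so the remaining widths are below the gaps. This certifies the best action.

### 3.4 The Optimal Regret

In both theorems, $f\in\mathcal F$ is arbitrary and $x$ has a unique optimal action.

**Theorem 1 (Lower bound).** *For any class $\mathcal F$, every consistent truthful family satisfies*
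$$\underline{\mathcal R}(f,x)\ge\Psi_f(x).$$

The proof, in Appendix E, reads a plan backwards to build a path of bids. Each step lowers the bids in proportion to the information that the items carry about one alternative $g$. The change in utility along that step is then bounded below by a KL divergence.

**Theorem 2 (Upper bound).** *Let $\mathcal F$ be finite or linear. For any number of agents, there is a consistent truthful family such that, for all such $f$ and $x$,*
$$\limsup_{T\to\infty}\frac{R_T(f,x)}{\log T}\le\lim_{\lambda\uparrow1}\frac{\Psi_f(\lambda x)-\Psi_f(x)}{1-\lambda}, \tag{2}$$
$$\underline{\mathcal R}(f,x)=\overline{\mathcal R}(f,x)=\Psi_f(x).$$
*A truthful agent with nonnegative values has nonnegative utility in every realization.*

Appendix F proves this theorem and the following consequence.

**Corollary 1.** *For linear $\mathcal F$,*
$$\limsup_T R_T(f,x)/\log T\le\Psi_f(x)$$
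*holds for this family. If $\Psi_f(x)>0$, no consistent truthful family improves the bound by a factor $c<1$ at every point of the ray $\{sx:s\ge1\}$.*

## 4 The Price of Truthfulness in Structured Problems

### 4.1 Examples

The Graves–Lai value minimizes over experiments, whereas the offset width maximizes over plans. Table 1 compares them. The three-arm instance is that of Lattimore and Szepesvári (2017). The *step class* is
$$\mathcal S_{m,\varepsilon}=\{g_k:1\le k\le m+1\},\qquad (g_k)_e=\varepsilon\mathbf 1\{e\ge k\},$$
with the singletons and the empty set as actions.

| Problem | $\int_1^\infty G_f(sx)\,ds/s$ | $\Psi_f(x)$ | Ratio |
|---|---|---|---|
| Unstructured bandit | $\sum_{a\ne a^\star}2/\Delta_a$ | $\sum_{a\ne a^\star}2/\Delta_a$ | $1$ |
| Features $(1,0),(0,1),(1-\varepsilon,2\varepsilon)$; gaps $0,1,\varepsilon$; $\varepsilon\le\frac14$ | $8$ | $2/\varepsilon$ | $1/(4\varepsilon)$ |
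| $\mathcal S_{m,1}$; $f=0$; $x=-\Delta\mathbf 1$; $0<\Delta<1$ | $2(1-\Delta)$ | $2m(1-\Delta)$ | $m$ |

*Table 1: Scale-averaged coefficients of $\log T$ without and with incentives. Appendix G gives the calculations.*

### 4.2 Eluder Dimension

Suppose that the actions are the singletons and the empty set.

**Definition 2.** An *upper eluder sequence* at scale $\varepsilon$ around $f\in\mathcal F$ consists of items $a_1,\dots,a_d$ and functions $g_1,\dots,g_d\in\mathcal F$ such that
$$g_i(a_i)-f(a_i)=\varepsilon,\qquad\sum_{j<i}\big(g_i(a_j)-f(a_j)\big)^2\le\varepsilon^2 .$$

For convex classes the equality may be relaxed to $\ge$, by shrinking $g_i$ toward $f$. If the class is also symmetric about $f$, signs do not matter. The definition then reduces to the usual eluder sequence anchored at $f$.

**Theorem 3.** *Given such a sequence, let $B=\max_i\|g_i-f\|_\infty$ and $J=\lceil\log_2(1+dB^2/\varepsilon^2)\rceil$. Every $\delta$-truthful mechanism has worst-case regret at least*
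$$\min\left\{\frac{\varepsilon T}{90},\ \frac1J\left(\frac{d}{4\varepsilon}-(d+J+1)\delta\right)\right\}.$$
*Only bids $b$ with $f+b\in[-2^J\varepsilon/4,0]^m$ are needed.*

For $\delta=0$, $B\le1$ and $\varepsilon=\sqrt{d/T}$, this is $\Omega(\sqrt{dT}/\log T)$.

### 4.3 A Separation in the Exponent

We also consider the pay-per-click model of Babaioff et al. (2013). One advertiser owns ads $0,\dots,m$ and has a private value per click in $[0,1]$ for each. Each round shows at most one ad. Clicks are Bernoulli, and welfare is the total value of the clicks. Ad $0$ has click rate $1/2$, and the others have rates $1/2+g_e$ for an unknown $g\in\mathcal S_{m,\varepsilon}$.

**Theorem 4.** *Let $m=\lceil T^{1/3}\rceil\ge4$ and $\varepsilon=1/m$. Consider either this auction, or the additive model with class $\mathcal S_{m,\varepsilon}$ and one agent with values in $[-1,1]^m$.*

1. *An ordinary algorithm has worst-case regret $O(T^{1/3}\log^2T)$.*
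2. *Every $\delta$-truthful mechanism with $\delta\le T^{1/3}/200$ has worst-case regret $\Omega(T^{2/3}/\log T)$.*
3. *In the additive model, a truthful mechanism has regret $O(T^{2/3}\log^2T)$.*

Appendix H proves Theorems 3 and 4. With unrestricted bids, the same arguments for $\mathcal S_{T^2,1}$ separate regret $O(\log^2T)$ from $\Omega(T)$.

## 5 Limitations and Future Directions

The exact constant is proved for additive values and Gaussian noise. For pay-per-click auctions we prove only the separation. The upper bound covers finite and linear classes, and its lower-order terms depend on the instance. We have no general finite-horizon upper bound matching Theorem 3. The mechanism enumerates plans and pays large, rare rebates, so efficient computation and low payment variance remain to be addressed.

## Appendix A Related Works

**Bandit mechanisms.** Babaioff et al. (2014) and Devanur and Kakade (2009) prove $T^{2/3}$ lower bounds, for welfare and revenue respectively, for deterministic mechanisms that are truthful for every click realization. Randomization removes the welfare obstruction for single-parameter bidders (Babaioff et al., 2015). Kandasamy et al. (2023) obtain a $T^{2/3}$ bound when VCG payments must also be learned. Our bounds allow randomization and arbitrary payments, and concern welfare alone. Chen et al. (2026) study welfare regret in procurement with bandit learning.

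**Exact incentives from samples.** The subgradient description of truthfulness is due to Rochet (1987). Dughmi et al. (2017) use Bernoulli factories to obtain exact incentives from samples that do not affect utility. In our setting every sample is an allocation. Our payments combine the Groves principle with the random rebates of Babaioff et al. (2015).

**Structured bandits.** The pattern of estimating, testing and recovering follows Lattimore and Szepesvári (2017) and Dong and Ma (2023). We change the exploration plan and add the audit. Russo and Van Roy (2013) introduced eluder dimension to bound sums of widths. Foster et al. (2021) use an anchored version and prove eluder lower bounds with adversarial contexts. Our action set is fixed. That thresholds have large eluder dimension is known (Li et al., 2022).

## Appendix B Proof of Lemma 1

Let $E$ be the event that $a^\circ$ is played at least $T/2$ times. Then
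$$R_f+R_g\ge\tfrac{\gamma T}{2}\big(\mathbb P_f(E^c)+\mathbb P_g(E)\big)\ge\tfrac{\gamma T}{4}e^{-\mathrm{KL}(\mathbb P_f\|\mathbb P_g)}$$
by the Bretagnolle–Huber inequality. The chain rule gives $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)=\langle\bar N,D(f,g)\rangle$. See Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1). The same proof applies to Bernoulli observations with their own divergences. ∎

## Appendix C A Cycle Inequality

Fix a $\delta$-truthful mechanism with one agent, a model $f$ and an action $a^\star$. Consider welfare vectors $z$ whose unique optimal action is $a^\star$. Let $U(v)$ be the agent's expected utility under truthful bidding, and define
$$\psi(z)=U(z-f)-Tz(a^\star).$$
An agent of type $z'-f$ can bid $z-f$. Since the counts sum to $T$, this gives
$$\psi(z')\ge\psi(z)+\langle\bar N(f,z),\Delta(z)-\Delta(z')\rangle-\delta. \tag{3}$$

If $\delta=0$, then $s\mapsto\psi(sx)$ is convex with subgradient $-R_T(f,sx)/s$. Hence $R_T(f,sx)/s$ is nonincreasing in $s$, and
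$$\psi(x)-\psi(Sx)=\int_1^S R_T(f,sx)\,\frac{ds}s. \tag{4}$$

**Lemma 2.** *Let $(a_i,t_i)_{i\le k}$ be a plan. Choose $g_i\in\mathcal F_{f,a^\star}(n^i)$ and $u_i<g_i(a_i)-f(a_i)$. There are numbers $h_i\ge0$ and vectors $z_0,\dots,z_k=x$, independent of the mechanism and of $T$, with the following properties.*

1. *$\Delta(z_{i-1})=\Delta(z_i)+h_iD(f,g_i)$. If $h_i>0$, then $\Delta_{a_i}(z_{i-1})=u_i$.*
2. *$\sum_i h_i\ge\sum_i t_i\big(u_i-\Delta_{a_i}(x)\big)$.*
3. *Put $I_i=\langle\bar N(f,z_{i-1}),D(f,g_i)\rangle$. If $S\Delta(x)\ge\Delta(z_0)$ coordinatewise, then*
$$\psi(x)-\psi(Sx)\ge\sum_i h_iI_i-(k+1)\delta .$$

*Proof.* Let $\kappa_i\in\mathbb R^m$ have entries $\frac12(f_e-g_{i,e})^2$. Then $\kappa_i(a)=D_a(f,g_i)$ and $\kappa_i(a^\star)=0$.

For $i=k,\dots,1$, set $z_{i-1}=z_i-h_i\kappa_i$, where $h_i$ is the least nonnegative number for which $\Delta_{a_i}(z_{i-1})\ge u_i$. This number exists: if $h_i=0$ does not suffice, then $g_i(a_i)-f(a_i)>u_i>0$, so $\kappa_i(a_i)>0$. Gaps only increase, so $a^\star$ remains uniquely optimal. This proves part 1.

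Since $\langle n^i,D(f,g_i)\rangle\le1$, exchanging the order of summation gives
$$\sum_i h_i\ge\sum_j t_j\sum_{i\ge j}h_iD_{a_j}(f,g_i)=\sum_j t_j\big(\Delta_{a_j}(z_{j-1})-\Delta_{a_j}(x)\big).$$
Part 2 follows from $\Delta_{a_j}(z_{j-1})\ge u_j$.

Finally, (3) gives $\psi(z_i)\ge\psi(z_{i-1})+h_iI_i-\delta$ and $\psi(z_0)\ge\psi(Sx)-\delta$. Adding these inequalities proves part 3. ∎

## Appendix D The Mechanism and Its Incentive Error

Let $\mathcal F$ be finite or linear, and let $b=\sum_i b_i$. In this appendix, constants and asymptotic estimates depend only on $\mathcal F$ and $\mathcal A$. In particular, they are uniform in $f$ and $b$. Assume that $T$ is large; for smaller $T$, play a fixed action and charge nothing. Break all ties by fixed orders. Set
$$\ell=\log T,\qquad M_0=\lceil\sqrt\ell\rceil,\qquad M=\lceil\ell^2\rceil,\qquad\tau=\ell^{-1/8},$$
$$r=\sqrt{2\ell}+\ell^{1/4},\qquad L=\tfrac12(r+3\ell^{1/4})^2,\qquad T_1=M^2+KM.$$
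Note that $L/\log T\to1$.

Represent the observations by a table with independent rows. The $s$-th play of $a$ returns the entry for $a$ in row $s$. Let $\bar Y_a$ be the average observed total reward of $a$ in rows $M_0+1,\dots,M_0+M$.

**Base algorithm.**

1. Play each action $M_0$ times. Let $\hat f$ be the least-squares estimate in $\mathcal F$, and put $\hat x=\hat f+b$.
2. Choose an action $a^\circ$ and a sequence $a_1,\dots,a_k$ containing each action at most $M$ times, so as to maximize
$$\sum_{i=1}^k\Big[\hat x(a_i)+\tau+w_{\hat f,a^\circ}(a_i;\nu^i/L)\Big]+(T_1-k)\hat x(a^\circ). \tag{5}$$
Here $\nu^i$ counts the first $i$ terms, and $\nu=\nu^k$. Call $a$ a *candidate* if $\nu_a=M$.
3. Play each action once, then the sequence, and then $a^\circ$ another $T_1-k$ times. Let $\Lambda(g)$ be half the squared error of $g$ on these observations, and put
$$\mathcal C=\{g\in\mathcal F:\Lambda(g)\le\min_{\mathcal F}\Lambda+r^2/2\}.$$
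4. Test whether $(g+b)(a)\le(g+b)(a^\circ)-\tau/2$ for all $g\in\mathcal C$ and all noncandidates $a$. If so, commit to the candidate maximizing $b(a)+\bar Y_a$. Otherwise, play every action $M$ more times and commit to
$$\hat a=\arg\max_{a\in\mathcal A}\,\big(b(a)+\bar Y_a\big).$$

Appending a noncandidate cannot increase (5). Therefore
$$\nu_a<M\quad\Longrightarrow\quad w_{\hat f,a^\circ}\big(a;(\nu+\mathbf e_a)/L\big)\le\hat x(a^\circ)-\hat x(a)-\tau. \tag{6}$$
In particular, $a^\circ$ is a candidate.

The *ideal algorithm* performs steps 1–3 and then commits to $\hat a$, reading the table for free. Let $N^{\rm base}$ and $N^{\rm id}$ be the two count vectors, and put $Q=N^{\rm id}-N^{\rm base}$. The entries of $Q$ sum to zero. It depends only on $b$ and the first $M'=M_0+T_1+1$ rows.

**Lemma 3.** $\sup_{f,b}\mathbb E_f\|Q\|_1\to0$.

*Proof.* **Noise.** For fixed positive counts $N$, write $\|y\|_N^2=\sum_aN_a\sum_{e\in a}y_e^2$. With $y=g-f$, the half squared error satisfies
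$$\Lambda(g)-\Lambda(f)=\tfrac12\|y\|_N^2-\xi(y),$$
where $\xi$ is a centered Gaussian linear form with variance $\|y\|_N^2$.

Let $Z\ge0$ be the least number such that $\xi(g-f)\le Z\|g-f\|_N$ for all $g\in\mathcal F$. A union bound for finite classes, or the chi-squared tail bound for linear classes, gives
$$\mathbb P(Z>z)\le C(1+z)^me^{-z^2/2}. \tag{7}$$
Let $Z_1$ and $Z_2$ be these variables for steps 1 and 3. The counts in step 3 depend only on the bids and step 1, so (7) applies to both.

Define $\mathcal E_1=\{Z_1\le\ell^{1/16}\}$ and $\mathcal E_2=\{Z_2\le\ell^{1/4}\}$. Their failure probabilities decay faster than every power of $\ell$. On $\mathcal E_1$,
$$\|\hat f-f\|_1\le2\sqrt m\,Z_1/\sqrt{M_0}=o(\tau).$$
For finite classes this implies $\hat f=f$.

**The test passes on $\mathcal E_1\cap\mathcal E_2$.** Take $g\in\mathcal C$ and $y=g-f$, and let $N$ be the counts in step 3. Then
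$$\|y\|_N\le r+2Z_2\le r+2\ell^{1/4}.$$
Since $N_{a^\circ}\ge M^2$, the restriction of $y$ to $a^\circ$ has norm at most $C\sqrt\ell/M$.

For a finite class this restriction must vanish, and we set $y'=0$. For a linear class, a fixed right inverse of the restriction map gives $y'\in\mathcal F$ that agrees with $y$ on $a^\circ$ and satisfies $\|y'\|_2\le C'\sqrt\ell/M$. In either case, $y-y'$ vanishes on $a^\circ$ and $\hat f+y-y'\in\mathcal F$.

For a noncandidate $a$, we have $\nu+\mathbf e_a\le N$, and all entries of $\nu+\mathbf e_a$ are at most $M$. Hence
$$\|y-y'\|_{\nu+\mathbf e_a}\le r+2\ell^{1/4}+O(\sqrt{\ell/M})\le\sqrt{2L}.$$
Thus $\hat f+y-y'$ belongs to the confidence set in (6). Writing $g+b=\hat x+(y-y')+(f-\hat f+y')$, we obtain
$$(g+b)(a)-(g+b)(a^\circ)\le-\tau+\|f-\hat f\|_1+\|y'\|_1\le-\tau/2 .$$

**A passed test rarely excludes $\hat a$.** Let $\mathcal E_3$ be the event that $Z_2\le r$ and $|\bar Y_a-f(a)|<\tau/4$ for all $a$. By (7) and $M\tau^2\ge\ell^{7/4}$, its complement has probability $o(1/T)$.

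On $\mathcal E_3$ we have $f\in\mathcal C$, because $\Lambda(f)-\min\Lambda\le Z_2^2/2$. If the test passes, every noncandidate then has $b(a)+\bar Y_a<b(a^\circ)+\bar Y_{a^\circ}$. So $\hat a$ is a candidate and $Q=0$.

If the test fails, both algorithms commit to $\hat a$, and $\|Q\|_1\le2KM$. Consequently,
$$\mathbb E\|Q\|_1\le2KM\,\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c)+2T\,\mathbb P(\mathcal E_3^c)=o(1).\qquad∎$$

**Lemma 4.** *Let $M''=\lfloor T/(2K)\rfloor$. For each $b$ there is a statistic $H\in\mathbb R^{\mathcal A}$ of the first $M''$ rows such that $\sum_aH_a=0$, $\|H\|_1\le2$, and $\mathbb E_fH=\mathbb E_fQ$ for every $f\in\mathcal F$.*

*Proof.* By Lemma 3, we may assume $\mathbb E_f\|Q\|_1\le1$ for all $f$.

*Finite classes.* Let $\tilde f$ be the least-squares estimate from $M''$ rows, and let $\Gamma_{fg}=\mathbb P_f(\tilde f=g)$. For large $T$, we have $\|\Gamma-I\|_{\infty\to\infty}\le1/2$, so $\|\Gamma^{-1}\|_{\infty\to\infty}\le2$. The statistic
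$$H=\sum_g(\Gamma^{-1})_{\tilde fg}\,\mathbb E_gQ$$
has all three properties.

*Linear classes.* Write $f$ in coordinates $\theta\in\mathbb R^p$, where $p=\dim\mathcal F$. Each row has law $\mathcal N(X\theta,I)$ for a matrix $X$ of full column rank. Let $\Sigma=(X^\top X)^{-1}$, and let $\theta'$ and $\theta''$ be the least-squares estimates from $M'$ and $M''$ rows.

Because $\theta''$ is sufficient, $H=\mathbb E[Q\mid\theta'']$ is a statistic. It has the required mean, and its entries sum to zero. The residuals of the first $M'$ rows are independent of $(\theta',\theta'')$, and their law does not depend on $\theta$. Moreover,
$$\theta'\mid\theta''\sim\mathcal N\big(\theta'',(1/M'-1/M'')\Sigma\big).$$
The density of this law relative to $\mathcal N(\theta'',\Sigma/M')$ is at most $(1-M'/M'')^{-p/2}\le2$. Therefore $\|H\|_1\le2\sup_f\mathbb E_f\|Q\|_1\le2$. ∎

**The full allocation rule.** Let $\eta=4K/T$. With probability $1-\eta$, run the base algorithm. Otherwise run the *audit*: play every action $M''$ times, and draw each of the remaining $T'=T-KM''\ge T/2$ actions from
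$$\pi_a=\frac1K+\frac{(1-\eta)H_a}{\eta T'} .$$
By Lemma 4, $\pi$ is a probability vector, and for every $f$ and $b$,
$$\bar N(f,f+b)=(1-\eta)\,\mathbb E_fN^{\rm id}+\frac{\eta T}{K}\mathbf 1. \tag{8}$$

## Appendix E Proof of Theorem 1

Choose a plan, functions $g_i$ and numbers $u_i$ as in Lemma 2. Fix $S>1$ with $S\Delta(x)\ge\Delta(z_0)$.

Suppose $h_i>0$, and consider the bid $z_{i-1}-f$. Under $f$, the action $a^\star$ is uniquely optimal. Under $g_i$, it is worse than $a_i$ by $g_i(a_i)-f(a_i)-u_i>0$. The bid does not depend on $T$, so consistency and Lemma 1 give $\liminf_T I_i/\log T\ge1$.

By (4) and Lemma 2,
$$\underline{\mathcal R}(f,x)\ge\sum_i h_i\ge\sum_i t_i\big(u_i-\Delta_{a_i}(x)\big).$$
Each $u_i$ can be chosen arbitrarily close to $w_{f,a^\star}(a_i;n^i)$. Taking the supremum over plans proves the theorem. ∎

## Appendix F Proof of Theorem 2

**Truthfulness.** Let $T_2=T-K(M_0+1)-T_1$, and let $V_1(b)$ be the maximum of (5). Define
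$$V(b)=(M_0+1)\sum_ab(a)+V_1(b)+T_2\max_a\big(b(a)+\bar Y_a\big).$$
For a fixed table, neither $\hat f$ nor the width functions depend on $b$. Thus $V$ is a sum of maxima of affine functions, and
$$V(b')\ge V(b)+\sum_aN^{\rm id}_a(b)\,(b'-b)(a).$$
Put $\bar V(b)=(1-\eta)V(b)+(\eta T/K)\sum_ab(a)$ and $\Phi_f=\mathbb E_f\bar V$. By (8),
$$\Phi_f(b')\ge\Phi_f(b)+\sum_a\bar N_a(f,f+b)\,(b'-b)(a). \tag{9}$$

The audit reveals enough rows to evaluate $\bar V$ at every bid. We may therefore charge
$$p_i=\sum_tb_i(A_t)-\frac{\mathbf 1\{\text{audit}\}}{\eta}\big(\bar V(b)-\bar V(b-b_i)\big).$$
The expected utility of agent $i$ is
$$\sum_a\bar N_a(f,f+b)\,(v_i-b_i)(a)+\Phi_f(b)-\Phi_f(b-b_i).$$
By (9), this is at most $\Phi_f(b-b_i+v_i)-\Phi_f(b-b_i)$, with equality at $b_i=v_i$. The vector $b-b_i$ is the sum of the other bids, so the mechanism is truthful.

Also, $\bar V$ is coordinatewise nondecreasing. A truthful agent with $v_i\ge0$ therefore always has nonnegative realized utility.

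**Regret.** Now fix $f$ and $x$. By (8), the regret is at most that of the ideal algorithm plus $O(1)$. The initial plays cost $O(M_0)=o(\log T)$. The action $\hat a$ is suboptimal with probability at most $Ce^{-cM}$, so committing costs $o(1)$. The remaining block has polylogarithmic length $T_1$. This proves consistency, including at ties.

Suppose $a^\star$ is unique. Outside $\mathcal E_1$, the block contributes $o(1)$ expected regret, so we work on $\mathcal E_1$.

Compare any choice having $a^\circ\ne a^\star$ with the choice of $a^\star$ and the empty sequence. The former loses $\Omega(M^2)$ in estimated welfare. By (1), it gains only $O(\tau M+\sqrt{LM})$ in bonuses. Hence $a^\circ=a^\star$ for large $T$.

The widths at $\hat f$ equal those at $f$. For finite classes this holds because $\hat f=f$, and for linear classes by translation invariance. Plays of $a^\star$ have zero width and affect no other width. After deleting them, the chosen sequence is therefore a plan $P_T$ maximizing
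$$W(P)-\sum_{a\ne a^\star}n_a(P)\Delta'_a,\qquad\Delta'_a=\hat x(a^\star)-\hat x(a)-\tau=(1+o(1))\Delta_a(x),$$
among plans with steps $1/L$ and counts at most $M/L$.

Any fixed plan can be approximated by replacing its $i$-th step with $\lfloor Lt_i\rfloor$ steps of size $1/L$. The counts at each new step are at most $n^i$, so its width is at least the original one. The cap is eventually inactive because $M/L\to\infty$. Hence the maximum is at least $\Psi_f(x)-o(1)$.

On the other hand, for every $\lambda\in(0,1)$,
$$W(P_T)-\lambda\langle n(P_T),\Delta(x)\rangle\le\Psi_f(\lambda x).$$
Subtracting the two bounds gives, uniformly on $\mathcal E_1$,
$$(1-\lambda-o(1))\,\langle n(P_T),\Delta(x)\rangle\le\Psi_f(\lambda x)-\Psi_f(x)+o(1).$$
The block has regret $L\langle n(P_T),\Delta(x)\rangle$. Letting $T\to\infty$ and then $\lambda\uparrow1$ proves (2).

**Averaging.** Let $\varphi(s)=\Psi_f(sx)$. Applying (2) at $sx$ gives
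$$\limsup_T\frac{R_T(f,sx)}{s\log T}\le-\varphi'_-(s).$$
By Appendix C, for $s\ge1$ the ratio on the left is at most $R_T(f,x)/\log T$, which is bounded. The reverse Fatou lemma gives
$$\overline{\mathcal R}(f,x)\le\sup_{S>1}\big(\varphi(1)-\varphi(S)\big)\le\Psi_f(x).$$
Theorem 1 gives the reverse inequality. ∎

**Proof of Corollary 1.** In a linear class, multiplying every $t_i$ by $s^{-2}$ multiplies every width by $s$. Thus $\Psi_f(sx)=\Psi_f(x)/s$, and the right side of (2) equals $\Psi_f(x)$. An improvement by a factor $c$ along the ray would give $\overline{\mathcal R}(f,x)\le c\Psi_f(x)$ by the same Fatou argument. This contradicts Theorem 1. ∎

**Remark 1 (Without incentives).** Lemma 3 uses the choice in step 2 only through (6). An ordinary algorithm may therefore take $a^\circ=\arg\max_a\hat x(a)$ and the counts of least estimated regret that satisfy (6).

Let $n$ be feasible for $G_f(x)$ and let $c>1$. Then $w(a;cn)<\Delta_a(x)$ for all $a\ne a^\star$. For linear classes this follows by scaling. For finite classes it holds unless some $g(a)-f(a)$ equals a positive gap, which excludes finitely many points on each ray. The counts $\lceil cLn_a\rceil$, with $\nu_{a^\star}=M$, then satisfy (6) on $\mathcal E_1$ for large $T$. So this algorithm attains $G_f(x)$.

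## Appendix G Calculations for Table 1

In the first two examples the class is linear, so $G_f(sx)=G_f(x)/s$ and averaging has no effect.

**Unstructured bandit.** Here $w(a;n)=\sqrt{2/n_a}$ for $a\ne a^\star$. Refining plans gives
$$\Psi=\sum_{a\ne a^\star}\max_{n\ge0}\big(2\sqrt{2n}-n\Delta_a\big)=\sum_{a\ne a^\star}\frac2{\Delta_a}.$$
The Graves–Lai constraints are $n_a\ge2/\Delta_a^2$, which give the same value.

**Three arms.** The alternatives agreeing with $f$ on arm 1 are $f+(0,t,2\varepsilon t)$. They are confusing exactly when $t>1/2$. With $y=n_2+4\varepsilon^2n_3$, the constraint is $y\ge8$. Arm 2 is the cheapest way to meet it, so $G=8$.

The two widths are $\beta=\sqrt{2/y}$ and $2\varepsilon\beta$. A unit of $y$ contributes $\beta-1$ to the offset width through arm 2, and $(2\beta-1)/(4\varepsilon)$ through arm 3. The latter is larger whenever either is positive. Hence
$$\Psi=\int_0^8\frac{2\sqrt{2/y}-1}{4\varepsilon}\,dy=\frac2\varepsilon .$$

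**Steps.** If $s\Delta<1$, the constraints are $\sum_{e\ge k}n_e\ge2$ for every $k\le m$. They are met most cheaply by $n_m=2$, at cost $2s\Delta$. If $s\Delta\ge1$, no alternative is confusing. Integration gives $2(1-\Delta)$.

The width at item $e$ is $1$ if $\sum_{c\ge e}n_c\le2$ and is $0$ otherwise. Each item therefore contributes at most $2(1-\Delta)$. The plan $(1,2),(2,2),\dots,(m,2)$ attains this for all items.

## Appendix H Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $R$ be the worst-case regret, and assume $R\le\varepsilon T/90$. Take $x=-(\varepsilon/4)\mathbf 1$, so that $a^\star=\emptyset$. Apply Lemma 2 with $t_i=\varepsilon^{-2}$ and $u_i=\varepsilon/2$. Definition 2 gives $\langle n^i,D(f,g_i)\rangle\le1$, as the lemma requires. We obtain $\sum_i h_i\ge d/(4\varepsilon)$.

Each $h_i$ is at most $(\varepsilon/4)/(\varepsilon^2/2)=1/(2\varepsilon)$. Every gap at $z_0$ is therefore at most
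$$\frac\varepsilon4+\frac{dB^2}{4\varepsilon}\le\frac{2^J\varepsilon}4,$$
so we may take $S=2^J$.

Whenever $h_i>0$, Lemma 1 applies with $\gamma=\varepsilon/4$ and gives $I_i\ge\log(\varepsilon T/(32R))\ge1$. Inequality (3) also gives $\psi(sx)-\psi(2sx)\le R+\delta$. Summing over $s=1,2,\dots,2^{J-1}$,
$$J(R+\delta)\ge\psi(x)-\psi(2^Jx)\ge\frac d{4\varepsilon}-(d+1)\delta.\qquad∎$$

**Proof of Theorem 4.** Let $J=\lceil\log_2(m+1)\rceil$.

*Part 1.* In the additive model, keep the items with $b_e+\varepsilon\ge\max\{0,\max_cb_c\}$. In the auction, keep the ads $e\ge1$ with $b_e(1/2+\varepsilon)\ge\max_{c\ge0}b_c/2$. Discarded items cannot be optimal, and every kept item has gap at most $2\varepsilon$.

Locate the step among the kept items by binary search. This needs at most $J$ queries. Answer each with $\lceil16\varepsilon^{-2}\log T\rceil$ plays, so that it errs with probability at most $T^{-2}$. Then commit to the best estimated action, including the empty action or ad $0$. The regret is $O(J\log T/\varepsilon)$. The same bound holds if the horizon ends during the search.

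*Part 2.* Take $f=0$, $a_i=i$ and the step functions $g_i$. They form an upper eluder sequence with $d=m$ and $B=\varepsilon$. All gaps used by Theorem 3 are at most $2^J\varepsilon/4\le1/2$. Since $d+J+1\le3m$, the additive claim follows.

For the auction, represent a gap vector $\Delta\in[0,1/2]^m$ by the bids $b_0=1$ and $b_e=1-2\Delta_e$. When all click rates are $1/2$, the advertiser's truthful utility satisfies (3), and regret is at least $\sum_{e\ge1}\bar N_e\Delta_e$. We can therefore use the same cycle of gap vectors.

Suppose $\Delta_i=\varepsilon/2$ and the model is $g_i$. Then ad $i$ is worth $(1-\varepsilon)(1/2+\varepsilon)\ge1/2+\varepsilon/4$ per display. Lemma 1 again applies with $\gamma=\varepsilon/4$. The Bernoulli divergence is
$$-\tfrac12\log(1-4\varepsilon^2)\le4\varepsilon^2,$$
which is eight times the Gaussian one. Thus $R\le\varepsilon T/90$ implies $I_i\ge1/8$ whenever $h_i>0$. The cycle gives $JR+3m\delta\ge m^2/32$. Since $\delta\le m/200$,
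$$R\ge\min\left\{\frac T{90m},\frac{m^2}{64J}\right\}.$$

*Part 3.* Run the binary search over all items, ignoring the bid. This costs $O(Jm^2\log T)$. Then play the action $a$ maximizing $(\hat f+b)(a)$, and pay the agent $\hat f(a)$ per round. For every realization of $\hat f$, a truthful bid maximizes the agent's utility. Search errors contribute $O(1)$ regret. ∎
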